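\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\rhou}{\rho_{\mathrm{u}}}
\newcommand{\Regret}{\mathsf{Regret}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Policy Iteration and Logarithmic Regret for the\\ Linear Quadratic Regulator with Changing Costs}
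\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Linear Quadratic Regulator (LQR) with known dynamics and cost matrices that change in every round. Following the analysis of policy iteration by Krauth, Tu, and Recht, we measure these changes multiplicatively. We first prove that the online Riccati updates of Akbari, Gharesifard, and Linder are uniformly bounded for every stabilizable system. Their regret bound assumes this property, which was known only for scalar systems. We then characterize exactly the systems, without redundant inputs, on which policy iteration stays bounded under arbitrary switching of the costs. On every other such system, an eventually periodic cost sequence makes the gains grow exponentially. Finally, we show that online linear quadratic control with $d$ inputs has minimax regret $\Theta(d\log T)$ for fixed stability parameters, even when the costs are only positive semidefinite. The best previous bound in this setting was $O(\sqrt{T})$.
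\end{abstract}

\section{Introduction}

Online linear quadratic control, introduced by Cohen et al.~\cite{cohen18}, is a basic model for steering a known system toward an objective that keeps changing. In each round the controller picks an input and then learns the quadratic cost it has to pay. Its performance is compared with that of the best fixed feedback gain in hindsight.

Existing methods are of two kinds. The first reduces the problem to online convex optimization. This gives $O(\sqrt T)$ regret in general~\cite{cohen18}, and polylogarithmic regret when the costs are uniformly strongly convex~\cite{agarwal19,simchowitz20}. Agarwal et al.~\cite{agarwal19} ask whether fast rates extend to broader classes of costs, such as exp-concave ones. Singular quadratics are the simplest such class. The second kind, due to Akbari et al.~\cite{akbari19}, takes one step of policy iteration (PI) per round on the average of the past costs. It has $O(\log T)$ regret \emph{provided} that the value matrices it generates stay bounded. Akbari et al.\ prove boundedness for scalar systems and leave the general case open. The difficulty is that a PI step, unlike a step of value iteration, is not a monotone map~\cite{akbari21}.

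In this paper we settle the boundedness question, and we settle the question of fast rates for quadratic costs. Our starting point is the analysis of approximate PI by Krauth et al.~\cite{krauth19}. They bound a PI step from above by a value iteration step, and they measure errors in an invariant metric on positive definite matrices. Their costs are fixed and their errors are statistical. A change of cost, however, is also an error that is naturally measured in this metric, and the upper bound is monotone even though PI is not. This yields an explicit, dimension-free bound on the updates of Akbari et al.

We next ask what happens when the costs are not averaged. The answer depends on the system. PI stays bounded under all bounded cost sequences exactly when every uncontrollable eigenvalue is zero, or there is a single input, or $AB=0$. In all other cases it can diverge exponentially, although every gain it produces is stabilizing.

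The multiplicative view also removes the need for strong convexity. The cumulative cost matrix travels only a logarithmic distance in the invariant geometry, however singular the individual costs are. We turn this into an algorithm with $O(d\log T)$ regret, with no dependence on the state dimension, and we prove a matching lower bound in $d$ and $T$.

\section{Main Results}

Throughout, $(A,B)$ is a known stabilizable pair and
\begin{align}
x_{t+1}=Ax_t+Bu_t+w_t\:,\qquad x_t\in\R^n\:,\quad u_t\in\R^d\:. \label{eq:dynamics}
\end{align}
The cost in round $t$ is $c_t(x,u)=x^\T S_tx+u^\T R_tu$, and we write $C_t=\diag(S_t,R_t)$.

\paragraph{Notation.}
We use $\norm{\cdot}$ for the operator norm and $\rho(\cdot)$ for the spectral radius. A gain $K$ is stabilizing if $\rho(A+BK)<1$. Its value matrix $V(K;C)$ for the cost $C=\diag(S,R)$ is the solution of
\[
V=(A+BK)^\T V(A+BK)+S+K^\T RK\:.
\]
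This matrix is linear and monotone in $C$. A number $\lambda\in\mathbb C$ is an uncontrollable eigenvalue if $v^\T A=\lambda v^\T$ and $v^\T B=0$ for some $v\neq0$. We let $\rhou<1$ be the largest modulus of such a number, with $\rhou=0$ for controllable pairs. By pole placement, $\rhou=\min_K\rho(A+BK)$. For $X,Y\succ0$, the invariant distances $\delta_\infty(X,Y)$ and $\delta_1(X,Y)$ are the operator norm and the trace norm of $\log(X^{-1/2}YX^{-1/2})$.

\subsection{Policy Iteration with Slowly Changing Costs}

Algorithm~\ref{alg:pi} is PI, also called the Newton--Hewer iteration~\cite{hewer71}, with a new cost in each step. Rescaling a cost does not affect the gains. We therefore call a cost sequence \emph{$\chi$-bounded} if $I\preceq C_t\preceq\chi I$ for all $t$.

\begin{algorithm}[htb]
\caption{PI with changing costs}\label{alg:pi}
\begin{algorithmic}[1]
\Require stabilizing gain $K_1$, positive definite costs $C_1,C_2,\dots$
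\For{$t=1,2,\dots$}
\State $V_t=V(K_t;C_t)$.
\State $K_{t+1}=-(R_t+B^\T V_tB)^{-1}B^\T V_tA$.
\EndFor
\end{algorithmic}
\end{algorithm}

Every $K_t$ is stabilizing (Lemma~\ref{lem:sandwich}). Our first result gives conditions under which the $V_t$ are uniformly bounded.

\begin{thm}\label{thm:slow}
Run Algorithm~\ref{alg:pi} on a $\chi$-bounded cost sequence.
\begin{enumerate}[(a)]
\item Suppose that $C_t=\frac1t\sum_{s\le t}C_s'$ for a $\chi$-bounded sequence $\{C_s'\}$. With $\kappa:=\max\{2,\norm{V(K_1;I)}\}$,
\[
\norm{V_t}\le4\kappa^{\chi}\quad\text{for all }t\:.
\]
\item If $\rhou^2\cdot\limsup_t\exp(\delta_\infty(C_t,C_{t+1}))<1$, then $\sup_t\norm{V_t}<\infty$.
\item If $A+BK$ is nilpotent for some $K$, then $V_t\preceq\chi^{n+1}V(K;I)$ for all $t>n$.
\end{enumerate}
\end{thm}

Part (a) resolves the question of Akbari et al.~\cite{akbari19}. They consider costs with $S_t,R_t\succeq\mu I$ and traces at most $\sigma$, which corresponds to $\chi=\sigma/\mu$. They prove $O(\log T)$ regret under the hypothesis that the $V_t$ are uniformly bounded, and part (a) shows that the hypothesis always holds. Additional PI steps within a round only decrease $V_t$, so they do not affect the bound.

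Section~\ref{sec:example} shows that the threshold in part (b) is sharp up to an absolute constant, and that the exponential dependence on $n$ in part (c) cannot be avoided. The proof of Theorem~\ref{thm:slow} is in Appendix~\ref{app:slow}.

\subsection{Policy Iteration with Arbitrary Switching}

Value iteration is monotone, so it stays bounded under every $\chi$-bounded cost sequence. PI improves on value iteration when the cost is fixed, and one might expect it to share this property. The next theorem says exactly when it does.

\begin{thm}\label{thm:switch}
Let $B$ have full column rank, and consider the conditions
\[
\text{(i) }\rhou=0\:,\qquad\text{(ii) }d=1\:,\qquad\text{(iii) }AB=0\:.
\]
\begin{enumerate}[(a)]
\item If at least one condition holds, then $\sup_t\norm{V_t}<\infty$ for every $\chi$, every $\chi$-bounded cost sequence, and every stabilizing $K_1$.
\item Suppose that none holds. Then for every $R\succ0$ and every stabilizing $K_1$ there is a sequence $S_t\succ0$, eventually of period two, such that $\norm{K_t}$ and $\norm{V_t}$ grow exponentially under the costs $\diag(S_t,R)$.
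\end{enumerate}
\end{thm}

The sequence in part (b) takes finitely many values, so it is $\chi$-bounded after a common rescaling.

The proof is in Appendix~\ref{app:switch}. The part of the gain acting on controllable states is bounded by Theorem~\ref{thm:slow}(c), and the remaining part obeys an exact affine recursion. With one input, the multipliers of this recursion are dominated by ratios of characteristic polynomials, and their product telescopes. With two or more inputs, each multiplier is conjugated by $R_t+B^\T V_tB$. An adversary can vary this matrix widely while barely moving the gain.

\subsection{Online Control with Singular Costs}

We now consider the online problem of Cohen et al.~\cite{cohen18}. The system starts from $x_0=0$ and $u_0=0$. The $w_t$ are independent, with mean zero and known covariance $W\preceq\sigma_w^2I$. The costs are fixed in advance, and $C_t$ is revealed after $u_t$ is chosen. We assume only that
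\[
0\preceq C_t\preceq I\:.
\]
For $\tau\ge1$ and $\rho\in(0,1)$, the comparator class is
\[
\calK(\tau,\rho):=\left\{K:\ \left\lVert\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^k\right\rVert\le\tau\rho^k\ \text{ for all }k\ge0\right\},
\]
which we assume is nonempty. The $(\kappa,\gamma)$-strongly stable gains of~\cite{cohen18} lie in $\calK(2\kappa^2,1-\gamma)$. Writing $x_t^K$ for the state under $u=Kx$, we define
\begin{align}
\Regret(T):=\E\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{K\in\calK(\tau,\rho)}\E\sum_{t=1}^Tc_t(x_t^K,Kx_t^K)\:. \label{eq:regret}
\end{align}

For singular costs the optimal gain can be arbitrarily close to instability. We therefore replace the PI step by a constrained minimization over closed-loop responses. Let $h:=\lceil\log(2nT\tau^2)/(1-\rho^2)\rceil$. Let $\calF$ be the compact convex set of sequences $\Phi=(\Phi[0],\dots,\Phi[h-1])$ such that, for $0\le k<h$,
\begin{gather*}
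\Phi[k]=\begin{bmatrix}X[k]\\U[k]\end{bmatrix}\in\R^{(n+d)\times n}\:,\qquad X[0]=I\:,\qquad X[k+1]=AX[k]+BU[k]\:,\\
\norm{\Phi[k]}\le\tau\rho^k\:,\qquad\norm{X[h]}\le\tau\rho^h\:.
\end{gather*}
When a disturbance arrives, Algorithm~\ref{alg:online} assigns it the response that is best for the costs seen so far. It keeps that assignment for the next $h$ rounds. As in~\cite{cohen18}, each round requires one semidefinite program, which we assume is solved exactly.

\begin{algorithm}[htb]
\caption{Online control with committed responses}\label{alg:online}
\begin{algorithmic}[1]
\Require $A,B,W,\tau,\rho,T$. Set $\Lambda_0=I$, and $\xi_s=0$ for $s\le0$.
\For{$t=1,\dots,T$}
\State Let $\Phi_t$ minimize $\sum_{k<h}\tr(W\Phi[k]^\T\Lambda_{t-1}\Phi[k])$ over $\calF$, breaking ties deterministically.
\State Set $\xi_t=x_t-\sum_{k=1}^{h-1}X_{t-k}[k]\,\xi_{t-k}$ and play $u_t=\sum_{k=0}^{h-1}U_{t-k}[k]\,\xi_{t-k}$.
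\State Observe $C_t$ and set $\Lambda_t=\Lambda_{t-1}+C_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:regret}
For every cost sequence with $0\preceq C_t\preceq I$, Algorithm~\ref{alg:online} satisfies
\[
\Regret(T)\le\frac{\sigma_w^2\tau^2d}{(1-\rho^2)^3}\,\big(9+5\log(1+T)\big)\:.
\]
\end{thm}

The bound does not involve $n$, $\norm A$, $\norm B$, or the smallest eigenvalues of $C_t$ and $W$. The proof, in Appendix~\ref{app:regret}, also applies unchanged to costs with state-input cross terms. Our last result shows that the dependence on $d$ and $T$ is optimal, and that the zero-mean assumption cannot be dropped.

\begin{thm}\label{thm:lower}
Let $(\tau,\rho)=(4,1/2)$. The following hold for every causal controller, possibly nonlinear and randomized.
\begin{enumerate}[(a)]
\item For each $d$ there is a fixed system with $n=2d$ and $W=I$ on which some costs with $\frac12I\preceq C_t\preceq I$ force $\Regret(T)\ge d\,(\log(T)/486-1)$.
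\item There is a fixed system with $n=3$, $d=1$, and the constant disturbance $w_t=e_1$ on which some costs with $0\preceq C_t\preceq I$ force $\Regret(T)=\Omega(T^{1/3})$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. By part (b), no analysis that also covers adversarial disturbances can yield Theorem~\ref{thm:regret}.

\section{Related Work}

For a fixed positive definite cost, Hewer~\cite{hewer71} proved that PI converges to the optimal gain from every stabilizing gain. Linear rates are given by Fazel et al.~\cite{fazel18} and by Krauth et al.~\cite{krauth19}. The latter combine an argument of Bertsekas~\cite{bertsekas17} with the contraction theory of Lee and Lim~\cite{lee08}, and Lemma~\ref{lem:sandwich} is taken from their proof. Their contraction factor deteriorates as $V_t$ grows, so it does not by itself rule out divergence. We instead compare with a fixed gain, in the manner of Lincoln and Rantzer~\cite{lincoln06}. Pang and Jiang~\cite{pang21} study PI under small evaluation errors, and Sun and Cantoni~\cite{sun23} study contraction of time-varying value iteration. The closest work to Theorems~\ref{thm:slow} and~\ref{thm:switch} is that of Akbari et al.~\cite{akbari19,akbari21}. The positivity property behind our single-input argument goes back to Wilson's method for spectral factorization~\cite{wilson69}.

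For online control with changing costs, Cohen et al.~\cite{cohen18} obtain $O(\sqrt T)$ regret with no lower bound on the cost matrices. Under strong convexity, Agarwal et al.~\cite{agarwal19} obtain $O(\log^7T)$ regret with stochastic noise, and Simchowitz~\cite{simchowitz20} obtains polylogarithmic regret with adversarial noise. Foster and Simchowitz~\cite{foster20} treat adversarial noise when the quadratic costs are known ahead of time, by a reduction to learning with delays. Chang and Shahrampour~\cite{chang24} consider changing costs with constrained gains. We are not aware of an earlier $o(\sqrt T)$ bound for unknown, changing costs that may be singular.

Algorithm~\ref{alg:online} uses the parameterization and controller realization of system level synthesis~\cite{anderson19}. Its analysis uses the be-the-leader inequality~\cite{kalai05} and the log-determinant potential from online regression~\cite{vovk01,azoury01,hazan07}. The new step is to charge each response for all of its future costs and to keep one potential for each lag. This avoids the Euclidean movement penalty that appears in earlier reductions. Theorem~\ref{thm:lower}(a) is a Bayesian argument of the kind used in~\cite{vovk01}. Theorem~\ref{thm:lower}(b) embeds the regret--movement trade-off of Simchowitz~\cite{simchowitz20} in a control problem.

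\section{An Explicit Example}\label{sec:example}

The divergence in Theorem~\ref{thm:switch} can be seen in closed form. Fix $\alpha\in(0,1]$ and $\lambda\in(0,1)$, and let $a=\alpha^2$. Take $A=\diag(0,\alpha,\lambda)$ and $B=[e_1\ e_2]$. For $\theta=\pm1$ and $c\in\R$, define
\begin{gather*}
S^\theta=\begin{bmatrix}1&-(2+a)\theta&0\\-(2+a)\theta&(2+a)^2+a&0\\0&0&1\end{bmatrix},\qquad
R^\theta=\begin{bmatrix}1&-2\theta\\-2\theta&4+a\end{bmatrix},\\
K^\theta(c)=\begin{bmatrix}0&\alpha\theta&(4+a)c\\0&-\alpha&-2\theta c\end{bmatrix}.
\end{gather*}
Both $R^\theta$ and the leading block of $S^\theta$ have determinant $a$ and trace at most $11$. Hence all cost eigenvalues lie in $[a/11,11]$. The closed loop of $K^\theta(c)$ is triangular with diagonal $(0,0,\lambda)$, so it is stable.

\begin{prop}\label{prop:example}
One PI step with cost $(S^\theta,R^\theta)$ maps $K^\theta(c)$ to $K^{-\theta}(-gc)$, where $g=\frac{8\lambda(4+a)}{3\alpha(8+a)}$.
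\end{prop}
\begin{proof}
The closed loop sends $e_2\mapsto\alpha\theta e_1\mapsto0$. Summing costs along these trajectories gives
\[
B^\T V=\begin{bmatrix}1&-(2+a)\theta&0\\-(2+a)\theta&4+15a+2a^2&8\alpha\theta(4+a)c\end{bmatrix}.
\]
Therefore
\[
H:=R^\theta+B^\T VB=\begin{bmatrix}2&-(4+a)\theta\\-(4+a)\theta&8+16a+2a^2\end{bmatrix}.
\]
We have $H(\theta,1)^\T=B^\T Ve_2$ and $H(4+a,2\theta)^\T=(0,3\theta a(8+a))^\T$. Substituting into $-H^{-1}B^\T VA$ gives the claim.
\end{proof}

Now let $\theta$ alternate. For $\alpha=1$ and $\lambda=0.9$, the costs have integer entries and the last column of the gain grows by exactly $4/3$ in every step.

For $\alpha=\lambda$ we have $g>4/3$, while $\rhou^2\exp(\delta_\infty(C_t,C_{t+1}))\le121$. So for every value of $\rhou\in(0,1)$, the constant $1$ in Theorem~\ref{thm:slow}(b) cannot be raised to $122$.

Finally, take $\alpha=1$ and replace $\lambda$ by $0.9Z$, where $Z$ is the $(n-2)\times(n-2)$ shift with $e_j^\T Z=e_{j+1}^\T$. Pad $S^\theta$ with an identity block, and pad $B$ and $K_1=K^{1}(1)$ with zeros. Then $A+BK_1$ is nilpotent, and both $\chi$ and $\norm{V(K_1;I)}$ are bounded by absolute constants. By the same computation, each step moves the extra nonzero column of the gain one place to the right and enlarges it by $4/3$. Hence $\norm{K_{n-2}}\ge(4/3)^{n-3}$. This involves finitely many steps, so exponential growth in $n$ also occurs for nearby controllable pairs. Inserting $n$ additional steps before this excursion is harmless: one can hold $c=0$ during those steps and then inject a nonzero $c$ of constant size through an off-diagonal entry of $S_t$, as in Step~4 of Appendix~\ref{app:diverge}. Thus the excursion can also occur at times $t>n$.

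\section{Conclusion}

Measuring changes of cost multiplicatively shows that online Riccati updates are bounded in every dimension, and leads to $\Theta(d\log T)$ regret without strong convexity. When costs are not averaged, PI can diverge, and we have identified the systems on which it does.

Several questions remain. We do not know the optimal dependence of the regret on $\tau$ and $\rho$, or whether logarithmic regret survives when singular costs are chosen adaptively. It would also be useful to attain Theorem~\ref{thm:regret} with one Lyapunov solve per round in place of a semidefinite program.

\appendix

\section{Analysis for Slowly Changing Costs}\label{app:slow}

In this appendix and the next, a single PI step is described as follows. The gain $K$ is stabilizing, $C=\diag(S,R)\succ0$, and
\[
L=A+BK\:,\qquad V=V(K;C)\:,\qquad H=R+B^\T VB\:,\qquad K^+=-H^{-1}B^\T VA\:.
\]

\begin{lem}[cf.~\cite{krauth19,bertsekas17}]\label{lem:sandwich}
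The gain $K^+$ is stabilizing, and for every $d\times n$ matrix $K'$,
\[
V(K^+;C)\preceq S+K'^\T RK'+(A+BK')^\T V(A+BK')\:.
\]
\end{lem}
\begin{proof}
Denote the right-hand side by $F(K')$. Completing the square gives
\[
F(K')=F(K^+)+(K'-K^+)^\T H(K'-K^+)\:.
\]
In particular $F(K^+)\preceq F(K)=V$. This Lyapunov inequality shows that $K^+$ is stabilizing and that $V(K^+;C)\preceq V$. Inserting the last bound into the Lyapunov equation for $V(K^+;C)$ gives $V(K^+;C)\preceq F(K^+)\preceq F(K')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Suppose that $C_{t+1}\preceq\beta_tC_t$. Then $V_{t+1}\preceq\beta_tV(K_{t+1};C_t)$. By Lemma~\ref{lem:sandwich}, for any $K$ and $L=A+BK$,
\begin{align}
V_{t+1}\preceq\beta_t\left[\chi(I+K^\T K)+L^\T V_tL\right]. \label{eq:master}
\end{align}

\emph{Part (a).} Since $C'_{t+1}\preceq\chi I\preceq\chi C_t$, we may take $\beta_t=(t+\chi)/(t+1)$. Let $K=K_1$, $U=V(K_1;I)$, and $\gamma=1-1/\kappa$. Then $L^\T UL\preceq U-I\preceq\gamma U$. If $V_t\preceq\chi v_tU$ with $v_t\ge1$, then \eqref{eq:master} gives
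\[
V_{t+1}\preceq\chi\beta_t\left[U+(v_t-1)L^\T UL\right]\preceq\chi\beta_t(1-\gamma+\gamma v_t)U\:.
\]
So $V_t\preceq\chi v_tU$ for all $t$, where $v_1=1$ and $v_{t+1}=\beta_t(1-\gamma+\gamma v_t)$.

The $\beta_t$ are nonincreasing and at least one. Hence any product of $k$ of them with distinct indices is at most
\[
\pi_k:=\beta_1\cdots\beta_k=\frac1\chi\binom{k+\chi}{k+1}\:,
\]
and $\pi_k$ is nondecreasing. Unrolling the recursion and using the binomial series $\sum_{m\ge0}\binom{m+\chi-1}{m}\gamma^m=(1-\gamma)^{-\chi}$,
\[
v_t\le\sum_{k=1}^{t-1}(1-\gamma)\gamma^{k-1}\pi_k+\gamma^{t-1}\pi_{t-1}\le\sum_{k\ge1}(1-\gamma)\gamma^{k-1}\pi_k\le\frac{(1-\gamma)^{1-\chi}}{\chi\gamma^2}\le\frac{4\kappa^{\chi-1}}{\chi}\:.
\]
Since $\norm U\le\kappa$, the claim follows.

\emph{Part (b).} Choose $K$ with $\rho(L)=\rhou$. By assumption there is a $\beta$ with $\beta\rhou^2<1$ such that $\beta_t=\beta$ is admissible for all large $t$. The matrix $\sqrt\beta L$ is stable, so iterating \eqref{eq:master} bounds $V_t$.

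\emph{Part (c).} Take $\beta_t=\chi$, iterate \eqref{eq:master} $n$ times, and use $L^n=0$.
\end{proof}

\section{Analysis for Arbitrary Switching}\label{app:switch}

Let $\calR=\operatorname{range}[B,AB,\dots,A^{n-1}B]$ be the controllable subspace. It is invariant under every closed loop. For a single PI step, define
\[
\Theta_k:=(K^+-K)L^kB\:,\qquad m(z):=\sum_{k\ge0}\Theta_kz^{k+1}=z(K^+-K)(I-zL)^{-1}B\:.
\]
Write $|x|_M^2=x^*Mx$. The Lyapunov equation and the identity $RK+B^\T VL=H(K-K^+)$ give, for all complex vectors $x$ and $y$,
\begin{align}
|x|_S^2+|Kx+y|_R^2+|Lx+By|_V^2-|x|_V^2=|y|_H^2-2\re\big(y^*H(K^+-K)x\big)\:. \label{eq:advantage}
\end{align}
Our main tool says that PI is exactly affine in the uncontrollable directions.

\begin{lem}\label{lem:affine}
Let $\Xi\in\R^{d\times n}$ vanish on $\calR$. Then $K+\Xi$ is stabilizing and
\[
(K+\Xi)^+=K^++\sum_{k\ge0}H^{-1}\Theta_k^\T H\,\Xi A^{k+1}\:.
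\]
In particular, let $v^\T A=\lambda v^\T$ and $v^\T B=0$ with $v\neq0$. Then for all $\xi\in\mathbb C^d$,
\begin{align}
\big(K+\re(\xi v^\T)\big)^+=K^++\re(M\xi v^\T)\:,\qquad M:=H^{-1}m(\lambda)^\T H\:. \label{eq:multiplier}
\end{align}
\end{lem}
\begin{proof}
The matrix $\widetilde L=L+B\Xi$ agrees with $L$ on $\calR$ and induces the same map on $\R^n/\calR$. It is therefore stable. Let $\widetilde V=V(K+\Xi;C)$. By \eqref{eq:advantage} with $y=\Xi x$,
\[
\widetilde V-V=\sum_{k\ge0}(\widetilde L^k)^\T\left[\Xi^\T H\Xi-\Xi^\T H(K^+-K)-(K^+-K)^\T H\Xi\right]\widetilde L^k\:.
\]
The matrices $\widetilde L^kB=L^kB$ and $\widetilde L^k-A^k$ have range in $\calR$, so $\Xi$ annihilates them. Hence
\[
B^\T(\widetilde V-V)=-\sum_{k\ge0}\Theta_k^\T H\,\Xi A^k\:.
\]
Multiplying on the right by $B$ shows that $R+B^\T\widetilde VB=H$. Multiplying by $A$ then gives the first claim. The second follows from $\re(\xi v^\T)A^{k+1}=\re(\lambda^{k+1}\xi v^\T)$.
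\end{proof}

\subsection{Boundedness}

\begin{proof}[Proof of Theorem~\ref{thm:switch}(a)]
Case (i) is Theorem~\ref{thm:slow}(c). For the other cases, use orthonormal coordinates adapted to $\calR$:
\[
A=\begin{bmatrix}A_c&*\\0&A_u\end{bmatrix},\qquad B=\begin{bmatrix}B_c\\0\end{bmatrix},\qquad K_t=\begin{bmatrix}K_t^c&K_t^u\end{bmatrix}.
\]
Here $(A_c,B_c)$ is controllable and $\rho(A_u)=\rhou<1$.

The leading block of $V_t$ is the value matrix of $K_t^c$ for the pair $(A_c,B_c)$, with cost given by $R_t$ and the leading block of $S_t$. Thus $\{K_t^c\}$ is a run of Algorithm~\ref{alg:pi} on this pair, and its value matrices are bounded by Theorem~\ref{thm:slow}(c). A set of the form $\{K\text{ stabilizing}:\norm{V(K;I)}\le\nu\}$ is compact. Indeed, it is bounded, and any limit point satisfies the Lyapunov equation with a positive definite solution. So the $K_t^c$ lie in a compact set of stabilizing gains.

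It now suffices to bound $K_t^u$. The $K_t$ then lie in a compact set of stabilizing gains, on which $V(\cdot\,;I)$ is continuous. Apply Lemma~\ref{lem:affine} with $K=[K_t^c\ \ 0]$ and $\Xi=[0\ \ K_t^u]$. With $L_t=A_c+B_cK_t^c$, we obtain
\begin{align}
K_{t+1}^u=f_t+\sum_{k\ge0}H_t^{-1}\Theta_{t,k}^\T H_t\,K_t^uA_u^{k+1}\:,\qquad\Theta_{t,k}=(K_{t+1}^c-K_t^c)L_t^kB_c\:. \label{eq:recursion}
\end{align}
The term $f_t$ is the second block of $[K_t^c\ \ 0]^+$, and it is bounded by compactness.

In case (iii) we have $A_c=0$. Then $K_t^c=0$ and $\Theta_{t,k}=0$ for $t\ge2$, so $K_{t+1}^u=f_t$ is bounded.

In case (ii) the $H_t$ are scalars. So \eqref{eq:recursion} reads $K_{t+1}^u=f_t+K_t^um_t(A_u)$, where $m_t(z)=\sum_k\Theta_{t,k}z^{k+1}$. For $|z|=1$, apply \eqref{eq:advantage} to the pair $(A_c,B_c)$ with $y=1$ and $x=z(I-zL_t)^{-1}B_c$. Since $x=z(L_tx+B_c)$, the two terms involving $V$ cancel. This gives $\re m_t(z)\le1/2$ on the unit circle, and hence on the disk. Therefore $m_t/(1-m_t)$ is analytic on the disk, bounded by one, and zero at the origin. By the Schwarz lemma,
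\[
|m_t(z)|\le|z|\,|1-m_t(z)|\:.
\]
Let $\psi_t(z)=\det(I-zL_t)$. The matrix determinant lemma gives $1-m_t=\psi_{t+1}/\psi_t$. Fix $r\in(\rhou,1)$. Since each $L_t$ is stable, for $|z|=r$ we have
\[
\prod_{t=s}^{s+k-1}|m_t(z)|\le r^k\,\frac{|\psi_{s+k}(z)|}{|\psi_s(z)|}\le r^k\left(\frac{1+r}{1-r}\right)^n.
\]
By Cauchy's formula on this circle, $\norm{\prod_{t=s}^{s+k-1}m_t(A_u)}=O(r^k)$ uniformly in $s$. Unrolling the recursion shows that $K_t^u$ is bounded.
\end{proof}

\subsection{Divergence}\label{app:diverge}

\begin{proof}[Proof of Theorem~\ref{thm:switch}(b)]
We have $d\ge2$ and $AB\ne0$. Fix an uncontrollable eigenvalue $\lambda$ with $0<|\lambda|<1$ and a corresponding vector $v$, chosen real if $\lambda$ is real. After a change of input coordinates and a rescaling of the costs, it suffices to treat $R=\epsilon I$ for one $\epsilon>0$ of our choice.

\emph{Step 1: a base point.} For $P\succ0$, define
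\[
N=(B^\T PB)^{-1}B^\T P\:,\qquad\Pi=I-BN\:,\qquad L_0=\Pi A\:.
\]
Then $NB=I$, $\Pi B=0$, $N\Pi=0$, and $P=\Pi^\T P\Pi+N^\T B^\T PBN$. In particular, $L_0^\T PL_0\preceq(A+BK)^\T P(A+BK)$ for every $K$. So the open set $\mathcal P=\{P\succ0:P\succ L_0^\T PL_0\}$ contains $V(K_1;I)$. For $P\in\mathcal P$ the matrix $L_0$ is stable, and we put
\[
Y=NA(I-\lambda L_0)^{-1}B\:.
\]

We claim that $Y\ne0$ for some $P\in\mathcal P$. Suppose that $Y=0$ on all of $\mathcal P$. Since $A=L_0+BNA$,
\[
\det(I-\lambda A)=\det(I-\lambda L_0)\det(I-\lambda Y)\ne0\:,\qquad(I-\lambda A)(I-\lambda L_0)^{-1}B=B\:.
\]
Thus $Y=0$ becomes $B^\T P(I-\lambda A)^{-1}AB=0$. This equation is linear in $P$ and holds on an open set, so it holds for all symmetric $P$. Let $b$ be a column of $B$. Since $AB\ne0$, some column of $(I-\lambda A)^{-1}AB$ has a nonzero real or imaginary part $y$. For $P=by^\T+yb^\T$ we have $b^\T Py>0$, a contradiction.

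Fix $P\in\mathcal P$ with $Y\ne0$, scaled so that $B^\T PB\preceq I$. Since $d\ge2$, generic vectors $a_1,a_2\in\R^d$ are linearly independent and satisfy $(a_1^\T Ya_2)(a_2^\T Ya_1)\ne0$. In their span, choose unit vectors $b_1\perp a_2$ and $b_2\perp a_1$, and let $J_i=I-b_ib_i^\T$. Then $J_2b_1$ and $J_1b_2$ are nonzero multiples of $a_1$ and $a_2$. Hence
\begin{align}
\zeta:=(b_2^\T J_1Y^\T J_2b_1)(b_1^\T J_2Y^\T J_1b_2)\ne0\:. \label{eq:zeta}
\end{align}

\emph{Step 2: a cycle of length two.} Let $\omega=\epsilon^{-3/2}$. For $i=1,2$, define
\[
P_i=\Pi^\T P\Pi+N^\T(I+\omega b_ib_i^\T)N\succeq P\:,\qquad H_i=\epsilon I+B^\T P_iB=(1+\epsilon)I+\omega b_ib_i^\T\:.
\]
The greedy gain for $P_i$ and its closed loop are
\[
\Kh_i=-H_i^{-1}B^\T P_iA=-(I-\epsilon H_i^{-1})NA\:,\qquad\Lh_i=L_0+\epsilon BH_i^{-1}NA\:.
\]
For $i,j\in\{1,2\}$, let $S_{ij}=P_i-\Lh_j^\T P_i\Lh_j-\epsilon\Kh_j^\T\Kh_j$. We have $\Pi\Lh_j=L_0$ and $N\Lh_j=O(\epsilon)$. So for small $\epsilon$,
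\[
S_{ij}\succeq P-L_0^\T PL_0-O(\epsilon^2\omega+\epsilon)I\succ0\:.
\]
It follows that $\Kh_j$ is stabilizing and has value matrix $P_i$ under the cost $(S_{ij},\epsilon I)$. A PI step with this cost maps $\Kh_j$ to $\Kh_i$.

\emph{Step 3: the cycle is unstable.} For $j\ne i$, let $M_i$ be the multiplier \eqref{eq:multiplier} of the step $\Kh_j\mapsto\Kh_i$. With $Y_j=NA(I-\lambda\Lh_j)^{-1}B$,
\[
M_i=\epsilon\lambda\,H_i^{-1}Y_j^\T(H_i^{-1}-H_j^{-1})H_i\:.
\]
As $\epsilon\to0$ we have $Y_j\to Y$, $H_i^{-1}\to J_i$, and $H_i/\omega\to b_ib_i^\T$. Since $J_ib_i=0$,
\[
\frac{M_i}{\epsilon\omega}\to-\lambda J_iY^\T J_jb_ib_i^\T\:,\qquad\frac{\tr(M_1M_2)}{(\epsilon\omega)^2}\to\lambda^2\zeta\:.
\]
Now $\epsilon\omega\to\infty$, so by \eqref{eq:zeta} we can fix a small $\epsilon$ with $\rho(M_1M_2)>1$. Choose $\xi$, real if $\lambda$ is real, such that $\norm{(M_1M_2)^k\xi}$ grows exponentially. We may scale $\xi$ to be as small as we like.

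Start from the gain $\Kh_1+\re(\xi v^\T)$ and alternate the state costs $S_{21}$ and $S_{12}$. By Lemma~\ref{lem:affine}, the gain after $2k$ steps is
\[
\Kh_1+\re\big((M_1M_2)^k\xi v^\T\big)\:.
\]
The map $\xi\mapsto\re(\xi v^\T)$ is injective on $\R^d$ when $\lambda$ is real. Otherwise $v$ and $\bar v$ are linearly independent, and it is injective on $\mathbb C^d$. So these gains grow exponentially. The gains at the intermediate steps do too, since $M_1$ is a fixed matrix. The same holds for the value matrices, because $V_t\succeq\epsilon K_t^\T K_t$.

\emph{Step 4: reaching this gain from $K_1$.} Define
\[
P'=P_1-\re\left(\lambda^{-1}(N^\T H_1\xi v^\T+v\xi^\T H_1N)\right).
\]
Since $v^\T B=0$, we have $B^\T P'B=B^\T P_1B$, and the greedy gain for $P'$ is $\Kh_1+\re(\xi v^\T)$. For small $\xi$, the matrix
\[
S'(K):=P'-(A+BK)^\T P'(A+BK)-\epsilon K^\T K
\]
is close to $S_{11}\succ0$ for all $K$ near $\Kh_1$.

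The gain $\Kh_1$ is a fixed point of PI for the cost $(S_{11},\epsilon I)$, so it is optimal for that cost. By Hewer's theorem~\cite{hewer71}, PI with this constant cost converges to $\Kh_1$ from $K_1$. After finitely many steps it reaches a gain $K$ with $S'(K)\succ0$. One step with state cost $S'(K)$ then has value matrix $P'$ and produces $\Kh_1+\re(\xi v^\T)$.
\end{proof}

\section{Analysis for Online Control}\label{app:regret}

Set $C_t=0$ and $\Lambda_t=\Lambda_T$ for $t>T$. For $M\succeq0$ and $(n+d)\times n$ matrices $\Phi$ and $\Psi$, write
\[
\ip{\Phi}{\Psi}_M=\tr(W\Phi^\T M\Psi)\:,\qquad\norm{\Phi}_M^2=\ip\Phi\Phi_M\:.
\]
All sums over $k$ run from $0$ to $h-1$. Define
\[
\ell_t(\Phi)=\sum_k\norm{\Phi[k]}^2_{C_{t+k}}\:,\qquad F_t(\Phi)=\sum_k\norm{\Phi[k]}^2_{\Lambda_{t+k}}\:,\qquad b_k=\sigma_w^2\tau^2\rho^{2k}\:.
\]
Then $F_t-F_{t-1}=\ell_t$. For $K\in\calK(\tau,\rho)$, let $\Phi^K\in\calF$ be the response with $X[k]=(A+BK)^k$ and $U[k]=KX[k]$. We first reduce the control problem to one about the losses $\ell_t$.

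\begin{lem}\label{lem:reduction}
The expected cost of $K\in\calK(\tau,\rho)$ is at least $\sum_{t=1}^T\ell_t(\Phi^K)$. The expected cost of Algorithm~\ref{alg:online} is at most $\sum_{t=1}^T\ell_t(\Phi_t)+\sigma_w^2\tau^2/(1-\rho^2)$.
\end{lem}
\begin{proof}
For the first claim, expand $x_t^K$ in the independent disturbances and drop the nonnegative terms of lag $h$ or more.

For the second, the algorithm ensures that $(x_t;u_t)=\sum_k\Phi_{t-k}[k]\xi_{t-k}$. Combining this with \eqref{eq:dynamics} gives
\[
\xi_t=w_{t-1}+X_{t-h}[h]\,\xi_{t-h}\:.
\]
The $\Phi_t$ are deterministic, because the costs are fixed in advance. So $\xi_t$ is a linear function of $w_{t-1},w_{t-1-h},w_{t-1-2h},\dots$, and any $h$ consecutive $\xi_t$ are independent with mean zero.

Let $\epsilon=\tau^2\rho^{2h}$. The choice of $h$ gives $\epsilon\le1/(2nT)$. By induction, $\Cov(\xi_t)\preceq W+2\epsilon\sigma_w^2I\preceq2\sigma_w^2I$. The expected cost is therefore
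\[
\sum_{t=1}^T\sum_k\tr\left(\Cov(\xi_t)\Phi_t[k]^\T C_{t+k}\Phi_t[k]\right)\le\sum_{t=1}^T\ell_t(\Phi_t)+2\epsilon nT\sum_kb_k\:.\qedhere
\]
\end{proof}

The next lemma controls the effect of a change of cost by its size in the invariant metric. It takes the place of strong convexity.

\begin{lem}\label{lem:relative}
Let $0\prec\Lambda\preceq\Lambda'$ and $D=\Lambda'-\Lambda$. Let $E$ have orthonormal columns whose span contains the columns of $\Delta$. Then for every $\Phi$,
\[
\ip{\Phi}{\Delta}_D^2\le\sigma_w^2\norm{\Phi}^2\norm D\;\delta_1(E^\T\Lambda E,E^\T\Lambda'E)\;\norm{\Delta}_{\Lambda'}^2\:.
\]
Moreover, $\delta_1(E^\T\Lambda E,E^\T\Lambda'E)=\log\det(E^\T\Lambda'E)-\log\det(E^\T\Lambda E)$.
\end{lem}
\begin{proof}
Let $G=E^\T\Lambda'E$, and let $\mu_i\in(0,1]$ be the eigenvalues of $G^{-1}E^\T\Lambda E$. Both sides of the second claim equal $-\sum_i\log\mu_i$.

For the first claim, write $\Delta=EZ$. By Cauchy--Schwarz,
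\[
|\ip\Phi\Delta_D|\le\norm{G^{-1/2}E^\T D\Phi W^{1/2}}_F\,\norm{G^{1/2}ZW^{1/2}}_F\:.
\]
The last factor is $\norm\Delta_{\Lambda'}$. The square of the first factor is at most $\sigma_w^2\norm\Phi^2\norm D\tr(G^{-1}E^\T DE)$. This trace equals $\sum_i(1-\mu_i)$, which is at most $-\sum_i\log\mu_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
For $\Phi,\Psi\in\calF$, the columns of $\Phi[k]-\Psi[k]$ lie in
\[
\operatorname{range}[B,AB,\dots,A^{k-1}B]\times\R^d\:.
\]
This space has dimension at most $(k+1)d$. Let the columns of $E_k$ be an orthonormal basis for it, and set $\phi_k(t)=\log\det(E_k^\T\Lambda_tE_k)$. Then $\phi_k$ is nondecreasing and
\begin{align}
0\le\phi_k(t)\le(k+1)d\log(1+T)\:. \label{eq:length}
\end{align}

\emph{Step 1: the ideal responses.} Let $\Psi_t$ minimize $F_t$ over $\calF$. It depends on future costs and is used only in the analysis. Since $\ell_t(\Psi_t)\le F_t(\Psi_t)-F_{t-1}(\Psi_{t-1})$, for every $K\in\calK(\tau,\rho)$ we have
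\[
\sum_{t=1}^T\big(\ell_t(\Psi_t)-\ell_t(\Phi^K)\big)\le F_0(\Phi^K)-F_0(\Psi_0)=\sum_k\ip{\Phi^K[k]+\Psi_0[k]}{\Phi^K[k]-\Psi_0[k]}_{\Lambda_k}\:.
\]
The $k$th term is the trace of a matrix of rank at most $(k+1)d$ and norm at most $4(k+1)b_k$. For $r\in(0,1)$ we have $\sum_{k\ge0}(k+1)^jr^k\le j!/(1-r)^{j+1}$. Hence
\begin{align}
\sum_{t=1}^T\big(\ell_t(\Psi_t)-\ell_t(\Phi^K)\big)\le\frac{8\sigma_w^2\tau^2d}{(1-\rho^2)^3}\:. \label{eq:leader}
\end{align}

\emph{Step 2: the algorithm tracks them.} Fix $t$ and let $\Delta=\Phi_t-\Psi_t$. Define
\begin{align*}
p_t&=\sum_k(k+1)b_k\big(\phi_k(t+k)-\phi_k(t-1)\big)\:,\\
q_t&=\sum_kb_k\big(\phi_k(t+k)-\phi_k(t+k-1)\big)\:.
\end{align*}
First-order optimality of $\Phi_t$ and $\Psi_t$ on the convex set $\calF$ gives
\[
\sum_k\ip{\Phi_t[k]}{\Delta[k]}_{\Lambda_{t-1}}\le0\le\sum_k\ip{\Psi_t[k]}{\Delta[k]}_{\Lambda_{t+k}}\:.
\]
We combine these inequalities and apply Lemma~\ref{lem:relative}, using $\norm{\Lambda_{t+k}-\Lambda_{t-1}}\le k+1$. With Cauchy--Schwarz over $k$, this gives
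\[
F_t(\Delta)\le\sum_k\ip{\Phi_t[k]}{\Delta[k]}_{\Lambda_{t+k}-\Lambda_{t-1}}\le\sqrt{p_tF_t(\Delta)}\:.
\]
Thus $F_t(\Delta)\le p_t$. By convexity of $\ell_t$, and Lemma~\ref{lem:relative} applied to $\Lambda_{t+k-1}\preceq\Lambda_{t+k}$,
\[
\ell_t(\Phi_t)-\ell_t(\Psi_t)\le2\sum_k\ip{\Phi_t[k]}{\Delta[k]}_{C_{t+k}}\le2\sqrt{q_tF_t(\Delta)}\le2\sqrt{p_tq_t}\:.
\]

\emph{Step 3: summing over rounds.} Each increment of $\phi_k$ is counted at most $k+1$ times in $\sum_tp_t$, and at most once in $\sum_tq_t$. By \eqref{eq:length},
\[
\sum_{t=1}^Tp_t\le\frac{6\sigma_w^2\tau^2d\log(1+T)}{(1-\rho^2)^4}\:,\qquad\sum_{t=1}^Tq_t\le\frac{\sigma_w^2\tau^2d\log(1+T)}{(1-\rho^2)^2}\:.
\]
Cauchy--Schwarz and $2\sqrt6\le5$ now give
\[
\sum_{t=1}^T\big(\ell_t(\Phi_t)-\ell_t(\Psi_t)\big)\le\frac{5\sigma_w^2\tau^2d\log(1+T)}{(1-\rho^2)^3}\:.
\]
Adding \eqref{eq:leader} and applying Lemma~\ref{lem:reduction} completes the proof.
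\end{proof}

\section{Lower Bounds}\label{app:lower}

In both parts we draw the costs at random and bound the average regret, so some fixed cost sequence attains the bound. We may assume that the controller has finite expected cost.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $d$ independent copies of the following block, with standard Gaussian noise:
\[
y_{t+1}=w_t\:,\qquad z_{t+1}=y_t+u_t+w_t'\:,\qquad c_t=\tfrac12(y_t^2+z_t^2+r_tu_t^2)\:.
\]
In each block, draw $p$ uniformly from $[0,1]$. Given $p$, let the $r_t-1$ be independent Bernoulli$(p)$ variables. Let $k_p=-1/(2+p)$. The gain that plays $u_t=k_py_t$ in each block belongs to $\calK(4,1/2)$.

Given $p$, the weight $r_t$ is independent of $u_t$. Also, $(y+u)^2+(1+p)u^2$ equals $(2+p)(u-k_py)^2$ plus a term that does not depend on $u$. The comparator's expected input cost in round $T$ is at most $1/8$. So the controller's expected excess cost in one block is at least
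\[
\sum_{t=1}^{T-1}\E(u_t-k_py_t)^2-\tfrac18\:.
\]
In round $t$, the controller's only information about $p$ is $r_1,\dots,r_{t-1}$, and $y_t$ is independent of all the costs. Since $|k_p-k_{p'}|\ge|p-p'|/9$,
\[
\E(u_t-k_py_t)^2\ge\E\Var(k_p\mid r_1,\dots,r_{t-1})\ge\tfrac1{81}\E\Var(p\mid r_1,\dots,r_{t-1})=\frac1{486(t+1)}\:.
\]
The last equality uses the mean posterior variance $1/(6(t+1))$ under the uniform prior. Summing over $t$ and over the blocks gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $A=e_3e_2^\T$ and $B=e_2$. Then $x_t=(1,u_{t-1},u_{t-2})$ for $t\ge1$, with $u_0=u_{-1}=0$. Let $m=\lfloor(T-1)^{1/3}\rfloor$, and split $\{1,\dots,m^3\}$ into $m^2$ consecutive blocks of length $m$. Give each block an independent uniform sign, and let $v_t$ be the sign of the block containing $t$. For $1\le t\le m^3$, the cost in round $t+1$ is
\[
\tfrac15\left[(u_t-u_{t-1}+s_t)^2+(u_t/m-v_t)^2\right],\qquad s_t\in\{\pm1\}\:.
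\]
This is a positive semidefinite quadratic form in $x_{t+1}$ with trace at most one. All other costs are zero.

Let $\bar u_t$ be the mean of $u_t$ over the controller's own randomness. It depends only on $(s_j,v_j)_{j<t}$. We can therefore define $s_t$ recursively, before play begins, as the sign of $\bar u_t-\bar u_{t-1}$. By Jensen's inequality, five times the controller's expected cost is at least
\[
2m^3+2\sum_t|\bar u_t-\bar u_{t-1}|-\frac2m\sum_tv_t\bar u_t\:.
\]
On a block that starts at time $j$, with both sums taken over the block,
\[
\frac1m\sum_tv_t\bar u_t\le v_j\bar u_j+\sum_t|\bar u_t-\bar u_{t-1}|\:.
\]
Since $\bar u_j$ is independent of $v_j$, the lower bound has mean at least $2m^3$.

Let $\Sigma$ be the sum of the $m^2$ block signs, and let $k\in\{\pm1\}$ satisfy $k\Sigma=|\Sigma|$. The gain $K=ke_1^\T$ lies in $\calK(4,1/2)$ and plays $u_t=k$ for all $t\ge1$. Five times its cost is at most $2m^3+3+m-2|\Sigma|$. Khintchine's inequality gives $\E|\Sigma|\ge m/\sqrt2$. The average regret is therefore at least $((\sqrt2-1)m-3)/5$.
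\end{proof}

\end{document}
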